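\documentclass[preprint,12pt]{elsarticle}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Proposition}{Proposition}[section]
\newtheorem{Corollary}{Corollary}[section]
\newtheorem{Algorithm}{Algorithm}[section]
\theoremstyle{definition}
\newtheorem{Definition}{Definition}[section]
\newtheorem{Problem}{Problem}[section]
\newtheorem{Remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\cH}{\mathcal{H}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\DeclareMathOperator{\Fix}{Fix}
\DeclareMathOperator{\Zer}{Zer}
\DeclareMathOperator{\proj}{proj}

\begin{document}

\begin{frontmatter}

\title{\textbf{A Short Convergence Proof for Tikhonov Regularized Iterative Methods}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the common fixed point problem for two nonexpansive operators on a real
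Hilbert space. Dixit, Sahu, Gautam and Som have proved that a Tikhonov regularized
normal S-iteration converges strongly to the solution of least norm. We give a
short, self-contained proof of their theorem. One quadratic identity estimates the
distances from the iterates to the solution and to a single regularized solution,
and a weighted sum of the two estimates gives the result. The proof uses no
asymptotic regularity, weak compactness or demiclosedness. It also shows that the
bounded variation assumption on the relaxation parameters is unnecessary. Finally,
we deduce the convergence of the associated forward-backward and Douglas-Rachford
algorithms.
\end{abstract}

\end{frontmatter}

\section{Introduction}

Let $\cH$ be a real Hilbert space, whose inner product and norm are written
$\langle\cdot,\cdot\rangle$ and $\|\cdot\|$. Many problems of nonlinear analysis
take the form
\begin{equation}\label{incl}
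  \text{find } x\in\cH \text{ such that } 0\in (A+B)x,
\end{equation}
with $A$ and $B$ maximally monotone. Splitting methods \cite{Lions1979} turn
(\ref{incl}) into a fixed point problem for a nonexpansive operator
$\cS:\cH\to\cH$. Three methods for the latter problem are relevant here:
\begin{itemize}
  \item Mann iteration \cite{Mann1953}:
  \[ x_{n+1}=(1-\theta_n)x_n+\theta_n\cS x_n; \]
  \item normal S-iteration \cite{Sahu2011}:
  \[ x_{n+1}=\cS[(1-\theta_n)x_n+\theta_n\cS x_n]; \]
  \item Halpern iteration \cite{Halpern1967}, anchored at the origin:
  \[ x_{n+1}=e_{n+1}\cS x_n; \]
\end{itemize}
where $\theta_n,e_n\in(0,1)$. The standard theory of the first two gives weak
convergence. In the third, the factor $e_{n+1}$ acts as a Tikhonov regularization
and produces strong convergence.

Suppose that $\cS$ has a fixed point. Browder \cite{Browder1967} and Halpern
\cite{Halpern1967} have shown that the fixed point of the contraction $c\cS$ tends,
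as $c\uparrow1$, to the fixed point of $\cS$ of least norm. Halpern has deduced the
convergence of his iteration for slowly varying parameters, which exclude
$e_n=n/(n+1)$. Wittmann \cite{Wittmann1992} has covered this choice by working under
the following condition:
\begin{enumerate}
  \item[\textbf{(i)}] $0<e_n<1$ for all $n$, $\ e_n\to1$,
  $\ \sum_{n}(1-e_n)=\infty$ and $\sum_{n}|e_{n+1}-e_n|<\infty$.
\end{enumerate}
Bo\c{t}, Csetnek and Meier \cite{Bot2019} have used such factors to make the Mann
iteration strongly convergent; see \cite{Cheval2022} for the history of that scheme
and its relation to Halpern's. Dixit, Sahu, Gautam and Som \cite{Dixit2021} have
treated the following problem.

\begin{Problem}\label{prob}
Given nonexpansive operators $\cS,\cT:\cH\to\cH$, find a point of
$\Omega:=\Fix(\cS)\cap\Fix(\cT)$.
\end{Problem}

Their main result \cite[Theorem 3.1]{Dixit2021} says that the iteration
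\begin{equation}\label{iter}
  y_{n+1}=\cS[(1-\theta_n)e_ny_n+\theta_n\cT(e_ny_n)]
\end{equation}
converges strongly to the point of least norm in $\Omega$, provided that
$\Omega\ne\emptyset$, condition \textbf{(i)} holds, and
\begin{equation}\label{old}
  0<\underline{\theta}\le\theta_n\le\overline{\theta}<1\ \text{ for all } n,
  \qquad \sum_{n}|\theta_{n+1}-\theta_n|<\infty .
\end{equation}
In the variable $e_ny_n$, the scheme is a Halpern iteration for a sequence of
operators, of the kind studied by Aoyama et al.\ \cite{Aoyama2007}. After a shift of
the index it is also a case of the alternating Halpern-Mann iteration, whose
convergence Dinis and Pinto \cite[Theorem 1.1]{Dinis2021} have established in
CAT(0) spaces under the same conditions on the parameters.

The proofs known to us, for (\ref{iter}) as well as for Wittmann's theorem, share one
plan. They first establish asymptotic regularity: consecutive iterates approach each
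other, and hence the fixed point residuals vanish. A second argument then identifies
the limit. It uses weak cluster points
\cite{Wittmann1992,Bot2019,Dixit2021,BotNguyen2024}, or a quantitative substitute
for them \cite{Dinis2021}, or a comparison with Browder's regularized points, as in
Shioji and Takahashi \cite{Shioji1997} and in Xu's variant \cite{Xu2002} (see also
\cite{Kornlein2013}). The textbook proof \cite[Theorem 30.1]{Bauschke2017}, recently
formalized in \cite{Bai2026}, follows this plan too.

In this paper, we show that the whole asymptotic regularity stage can be omitted.
Let $p$ be the solution of least norm and let $z_c$ be one regularized solution,
which does not move with $n$. The one-step estimates for $\|y_n-p\|^2$ and
$\|y_n-z_c\|^2$ contain the same two unknown quantities, with opposite signs. Both
are eliminated by passing to
\[
  V_n=(e_n-c)\|y_n-p\|^2+(1-e_n)\,c\,\|y_n-z_c\|^2 ,
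\]
and a single scalar recursion for $V_n$ proves the theorem. The idea of comparing
the iterates with a fixed $z_c$ is taken from \cite{Shioji1997,Xu2002}, and our
proof that $z_c\to p$ is a form of Halpern's monotonicity argument
\cite{Halpern1967}. Potential functions have also been used to bound the residual
of the Halpern iteration \cite{Diakonikolas2020}. Our contribution is the
cancellation in $V_n$, which we have not seen elsewhere. Since it never compares
$\theta_{n+1}$ with $\theta_n$, the summability condition in (\ref{old}) drops out.

Section \ref{sec2} fixes the notation and proves two elementary lemmas. Section
\ref{sec3} contains the theorem and its proof. Sections \ref{sec4} and \ref{sec5}
record the consequences for the forward-backward and Douglas-Rachford algorithms of
\cite{Dixit2021}.

\section{Preliminaries}\label{sec2}

We write $\mathbb{N}=\{1,2,\dots\}$, $Id$ for the identity, and $\Fix$ and $\Zer$
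for sets of fixed points and of zeros. If a set $C\subset\cH$ has exactly one point
of least norm, that point is denoted by $\proj_C(0)$.

\begin{Definition}
An operator $T:\cH\to\cH$ is called
\begin{enumerate}
  \item[(a)] nonexpansive if $\|Tx-Ty\|\le\|x-y\|$ for all $x,y$;
  \item[(b)] $\alpha$-averaged, $0<\alpha<1$, if $T=(1-\alpha)Id+\alpha R$ with $R$
  nonexpansive;
  \item[(c)] $\beta$-cocoercive, $\beta>0$, if
  $\langle x-y,Tx-Ty\rangle\ge\beta\|Tx-Ty\|^2$ for all $x,y$.
\end{enumerate}
\end{Definition}

The main proof needs only Banach's contraction principle and the next two lemmas.
The second is a familiar special case of \cite[Lemma 2.5]{Xu2002}.

\begin{Lemma}\label{identity}
For all $x,y\in\cH$ and $s,t\in\mathbb{R}$,
\[
  \|sx-ty\|^2=st\|x-y\|^2+(s-t)\big(s\|x\|^2-t\|y\|^2\big).
\]
\end{Lemma}
\begin{proof}
Both sides equal $s^2\|x\|^2-2st\langle x,y\rangle+t^2\|y\|^2$.
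\end{proof}

\begin{Lemma}\label{scalar}
Let $e_n\in(0,1)$ with $\sum_n(1-e_n)=\infty$, and let $\epsilon_n\ge0$ with
$\sum_n\epsilon_n<\infty$. If real numbers $v_n$ satisfy
$v_{n+1}\le e_nv_n+\epsilon_n$ for all large $n$, then $\limsup_n v_n\le0$.
\end{Lemma}
\begin{proof}
For large $m$ and $n>m$, induction gives
$v_n\le v_m\prod_{k=m}^{n-1}e_k+\sum_{k\ge m}\epsilon_k$. The product tends to $0$
as $n\to\infty$, since $e_k\le\exp(e_k-1)$. Let $n\to\infty$ and then $m\to\infty$.
\end{proof}

The following standard facts are used only in Sections \ref{sec4} and \ref{sec5}.
Here $J_A=(Id+A)^{-1}$ and $R_A=2J_A-Id$.

\begin{Proposition}[{\cite[Chapter 23 and Proposition 26.1]{Bauschke2017}}]\label{split}
Let $A:\cH\to2^{\cH}$ be maximally monotone and $\gamma>0$. Then $J_{\gamma A}$ and
$R_{\gamma A}$ are nonexpansive operators on $\cH$. Moreover:
\begin{enumerate}
  \item[(a)] if $B$ is $\beta$-cocoercive and $\gamma<2\beta$, then
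  $J_{\gamma A}(Id-\gamma B)$ is $\frac{2\beta}{4\beta-\gamma}$-averaged and its set
  of fixed points is $\Zer(A+B)$;
  \item[(b)] if $B$ is maximally monotone, then
  $\Zer(A+B)=J_{\gamma B}(\Fix(R_{\gamma A}R_{\gamma B}))$.
\end{enumerate}
\end{Proposition}

\section{Strong Convergence of the Tikhonov Regularized Fixed Point Algorithm}\label{sec3}

We begin with the algorithm of \cite{Dixit2021} for Problem \ref{prob}.

\begin{Algorithm}\label{alg}
Given nonexpansive $\cS,\cT:\cH\to\cH$, a point $y_1\in\cH$ and sequences
$\{e_n\},\{\theta_n\}\subset(0,1)$, put
\[
  y_{n+1}=\cS[(1-\theta_n)e_ny_n+\theta_n\cT(e_ny_n)],\qquad n\in\mathbb{N}.
\]
\end{Algorithm}

\begin{Theorem}\label{main}
Let $\{y_n\}$ be generated by Algorithm \ref{alg}. Suppose that
$\Omega=\Fix(\cS)\cap\Fix(\cT)\ne\emptyset$ and that
\begin{enumerate}
  \item[\textbf{(i)}] $e_n\to1$, $\ \sum_n(1-e_n)=\infty$ and
  $\sum_n|e_{n+1}-e_n|<\infty$;
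  \item[\textbf{(ii)}] $\dfrac{1-e_n}{\theta_n(1-\theta_n)}\to0$.
\end{enumerate}
Then $y_n\to\proj_\Omega(0)$ in norm.
\end{Theorem}

Under (\ref{old}) we have
$\theta_n(1-\theta_n)\ge\underline{\theta}(1-\overline{\theta})>0$, so \textbf{(ii)}
follows from $e_n\to1$. Thus Theorem \ref{main} contains
\cite[Theorem 3.1]{Dixit2021}.

\begin{proof}
For $\theta\in(0,1)$ let $U_\theta=\cS\circ((1-\theta)Id+\theta\cT)$, and let
$U=U_{1/2}$. These operators are nonexpansive, they fix every $q\in\Omega$, and
$y_{n+1}=U_{\theta_n}(e_ny_n)$. For $x\in\cH$ and $q\in\Omega$, Lemma \ref{identity}
with $(s,t)=(1-\theta,-\theta)$ and the bound $\|\cT x-q\|\le\|x-q\|$ give
\begin{align}
  \|U_\theta x-q\|^2&\le\|(1-\theta)(x-q)+\theta(\cT x-q)\|^2\nonumber\\
  &\le\|x-q\|^2-\theta(1-\theta)\|x-\cT x\|^2.\label{fejer}
\end{align}

\medskip\noindent
\emph{Step 1. The regularized solutions converge to $\proj_\Omega(0)$.}

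For $c\in(0,1)$ let $z_c$ be the fixed point of the contraction $z\mapsto U(cz)$. If
$c<d\le1$ and $w=U(dw)$, then by Lemma \ref{identity}
\[
  \|w-z_c\|^2\le\|dw-cz_c\|^2=cd\|w-z_c\|^2+(d-c)\big(d\|w\|^2-c\|z_c\|^2\big).
\]
Since $1-cd\ge d-c>0$, it follows that
\begin{equation}\label{path}
  \|w-z_c\|^2\le d\|w\|^2-c\|z_c\|^2.
\end{equation}
The choice $w=z_d$ shows that $c\|z_c\|^2$ is nondecreasing in $c$. The choice
$d=1$, $w=q\in\Omega$ bounds it by $\|q\|^2$. So it has a finite limit as
$c\uparrow1$, and (\ref{path}) with $w=z_d$ shows that $z_c$ is Cauchy as
$c\uparrow1$. Its limit $p$ satisfies $Up=p$ and, by (\ref{path}),
\[
  \|q-p\|^2\le\|q\|^2-\|p\|^2\qquad\text{for all } q\in\Omega .
\]
Now (\ref{fejer}) with $x=p$ and $\theta=\frac12$ gives $\cT p=p$, whence
$\cS p=Up=p$. Therefore $p=\proj_\Omega(0)$, and
\begin{equation}\label{gap}
  0\le\delta_c:=\|p\|^2-c\|z_c\|^2\to0\qquad\text{as } c\uparrow1 .
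\end{equation}

\medskip\noindent
\emph{Step 2. Two estimates for one step of the algorithm.}

Fix $c\in(0,1)$ and put
\[
  a_n=\|y_n-p\|^2,\qquad b_n=c\|y_n-z_c\|^2,\qquad r_n=\|e_ny_n-\cT(e_ny_n)\|.
\]
By (\ref{fejer}) and Lemma \ref{identity} with $(s,t)=(e_n,1)$,
\begin{equation}\label{A}
  a_{n+1}\le e_na_n+(1-e_n)\big(\|p\|^2-e_n\|y_n\|^2\big)-\theta_n(1-\theta_n)r_n^2 .
\end{equation}
In particular $a_n\le\max\{a_1,\|p\|^2\}$ by induction. Hence $\{y_n\}$ is bounded
and $M:=\sup_n|a_n-b_n|$ is finite.

Next, $\|y_{n+1}-U(e_ny_n)\|\le|\theta_n-\frac12|\,r_n\le r_n$ and $z_c=U(cz_c)$, so
\[
  \|y_{n+1}-z_c\|^2\le\big(\|e_ny_n-cz_c\|+r_n\big)^2
  \le\frac{\|e_ny_n-cz_c\|^2}{c}+\frac{r_n^2}{1-c},
\]
by convexity of the square. Multiply by $c$ and use Lemma \ref{identity} with
$(s,t)=(e_n,c)$:
\begin{equation}\label{B}
  b_{n+1}\le e_nb_n+(e_n-c)\big(e_n\|y_n\|^2-c\|z_c\|^2\big)+\frac{c}{1-c}\,r_n^2 .
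\end{equation}

\medskip\noindent
\emph{Step 3. The sequence $\{y_n\}$ converges to $p$.}

Put $V_n=(e_n-c)a_n+(1-e_n)b_n$. By \textbf{(ii)} and $e_n\to1$, all large $n$
satisfy
\[
  e_n>c\qquad\text{and}\qquad
  \frac{c}{1-c}(1-e_n)\le(e_n-c)\,\theta_n(1-\theta_n).
\]
For such $n$, add $e_n-c$ times (\ref{A}) to $1-e_n$ times (\ref{B}). The terms in
$\|y_n\|^2$ cancel and the coefficient of $r_n^2$ is nonpositive, which leaves
\[
  (e_n-c)a_{n+1}+(1-e_n)b_{n+1}\le e_nV_n+(1-e_n)(e_n-c)\delta_c .
\]
The left side equals $V_{n+1}-(e_{n+1}-e_n)(a_{n+1}-b_{n+1})$. Hence
\[
  V_{n+1}\le e_nV_n+(1-e_n)(1-c)\delta_c+M|e_{n+1}-e_n| .
\]
Lemma \ref{scalar} with $v_n=V_n-(1-c)\delta_c$ gives
$\limsup_nV_n\le(1-c)\delta_c$. Since $V_n\ge(e_n-c)a_n$ and $e_n\to1$, we obtain
\[
  \limsup_{n\to\infty}\|y_n-p\|^2\le\delta_c .
\]
The left side does not depend on $c$, so it is zero by (\ref{gap}).
\end{proof}

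\begin{Remark}
The proof in \cite{Dixit2021} shows in turn that $y_{n+1}-y_n$, $y_n-\cT y_n$ and
$y_n-\cS y_n$ tend to zero. It then extracts a weakly convergent subsequence, applies
the demiclosedness principle and the variational characterization of the projection,
and solves a second scalar recursion. The proof above needs none of the three
intermediate limits and none of these three tools, and it solves one recursion. Its
extra ingredient is Step 1. The arguments of \cite{Shioji1997,Xu2002} need the
conclusion of Step 1 as well, and they need asymptotic regularity in addition.
\end{Remark}

\begin{Remark}
If $\cT=Id$, then $r_n=0$ and $e_ny_n$ is the Halpern iteration of $\cS$. Taking
$\theta_n=\frac12$, we obtain a proof of Wittmann's theorem for operators on $\cH$
that does not pass through asymptotic regularity.
\end{Remark}

\begin{Remark}
Boundedness of the quotient in \textbf{(ii)} is not sufficient. Let $\cS=Id$, let
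$\cT$ be constant with value $u\ne0$, and take $y_1=u$, $e_n=\frac{n}{n+1}$,
$\theta_n=\frac1{n+1}$. The quotient tends to $1$ and $\Omega=\{u\}$, but induction
gives $y_n=\frac{n+1}{2n}u\to\frac u2$.
\end{Remark}

\begin{Corollary}\label{averaged}
Let $R_1:\cH\to\cH$ be $\alpha$-averaged and $R_2:\cH\to\cH$ nonexpansive, with
$F=\Fix(R_1)\cap\Fix(R_2)\ne\emptyset$. Let $\{e_n\}\subset(0,1)$ satisfy
\textbf{(i)}, and let $0<\inf_n\theta_n\le\sup_n\theta_n<1/\alpha$. Then, for every
$y_1\in\cH$, the sequence
\[
  y_{n+1}=R_2[(1-\theta_n)e_ny_n+\theta_nR_1(e_ny_n)]
\]
converges strongly to $\proj_F(0)$.
\end{Corollary}
\begin{proof}
Write $R_1=(1-\alpha)Id+\alpha\cT$ with $\cT$ nonexpansive, so that
$\Fix(\cT)=\Fix(R_1)$. Apply Theorem \ref{main} with $\cS=R_2$ and parameters
$\alpha\theta_n$.
\end{proof}

\section{Tikhonov Regularized Forward-Backward Algorithm}\label{sec4}

The next statement is \cite[Theorem 4.1]{Dixit2021} without the condition on the
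variation of $\{\theta_n\}$. The reduction to the fixed point theorem, here and in
Section \ref{sec5}, is the one used in \cite{Dixit2021}.

\begin{Theorem}
For $i=1,2$, let $A_i:\cH\to2^{\cH}$ be maximally monotone, let $B_i:\cH\to\cH$ be
$\beta_i$-cocoercive, let $0<\gamma_i<2\beta_i$, and put
$T_i=J_{\gamma_iA_i}(Id-\gamma_iB_i)$. Suppose that
$Z=\Zer(A_1+B_1)\cap\Zer(A_2+B_2)$ is nonempty, that $\{e_n\}\subset(0,1)$ satisfies
\textbf{(i)}, and that
$0<\inf_n\theta_n\le\sup_n\theta_n<\frac{4\beta_1-\gamma_1}{2\beta_1}$. Then, for
every $y_1\in\cH$, the sequence
\[
  y_{n+1}=T_2[(1-\theta_n)e_ny_n+\theta_nT_1(e_ny_n)]
\]
converges strongly to $\proj_Z(0)$.
\end{Theorem}
\begin{proof}
By Proposition \ref{split}(a), Corollary \ref{averaged} applies with $R_i=T_i$,
$\alpha=\frac{2\beta_1}{4\beta_1-\gamma_1}$ and $F=Z$.
\end{proof}

\section{Tikhonov Regularized Douglas-Rachford Algorithm}\label{sec5}

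The same condition can be removed from \cite[Theorem 5.1]{Dixit2021}.

\begin{Theorem}
Let $A,B:\cH\to2^{\cH}$ be maximally monotone with $\Zer(A+B)\ne\emptyset$, let
$\gamma>0$, and put $T=R_{\gamma A}R_{\gamma B}$. Suppose that $\{e_n\}\subset(0,1)$
satisfies \textbf{(i)} and that $0<\inf_n\theta_n\le\sup_n\theta_n<2$. Starting from
$x_1\in\cH$, define
\[
  \begin{cases}
    y_n=J_{\gamma B}(e_nx_n),\\
    w_n=J_{\gamma A}(2y_n-e_nx_n),\\
    x_{n+1}=T\big(e_nx_n+\theta_n(w_n-y_n)\big).
  \end{cases}
\]
Then, in norm,
\begin{enumerate}
  \item[(a)] $x_n\to\bar x:=\proj_{\Fix(T)}(0)$;
  \item[(b)] $y_n$ and $w_n$ tend to $J_{\gamma B}\bar x$, which solves (\ref{incl}).
\end{enumerate}
\end{Theorem}
\begin{proof}
By Proposition \ref{split}, $T$ is nonexpansive and has a fixed point. Since
$w_n-y_n=\frac12(T(e_nx_n)-e_nx_n)$, the sequence $\{x_n\}$ is generated by Algorithm
\ref{alg} with $\cS=\cT=T$ and parameters $\theta_n/2$. Theorem \ref{main} gives (a).
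By continuity, $y_n\to J_{\gamma B}\bar x$ and $w_n-y_n\to0$. Together with
Proposition \ref{split}(b), this proves (b).
\end{proof}

\begin{thebibliography}{99}

\bibitem{Aoyama2007}
Aoyama, K., Kimura, Y., Takahashi, W., and Toyoda, M. (2007). Approximation of common
fixed points of a countable family of nonexpansive mappings in a Banach space.
Nonlinear Analysis, 67, 2350--2360.

\bibitem{Bai2026}
Bai, Y., Li, Y., Yu, J., and Liang, J. (2026). Formalization of two fixed-point
algorithms in Hilbert spaces. arXiv:2602.17064.

\bibitem{Bauschke2017}
Bauschke, H. H., and Combettes, P. L. (2017). Convex Analysis and Monotone Operator
Theory in Hilbert Spaces, 2nd edition. Springer.

\bibitem{Bot2019}
Bo\c{t}, R. I., Csetnek, E. R., and Meier, D. (2019). Inducing strong convergence into
the asymptotic behaviour of proximal splitting algorithms in Hilbert spaces.
Optimization Methods and Software, 34(3), 489--514.

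\bibitem{BotNguyen2024}
Bo\c{t}, R. I., and Nguyen, D.-K. (2024). Tikhonov regularization of monotone operator
flows not only ensures strong convergence of the trajectories but also speeds up the
vanishing of the residuals. arXiv:2406.00852.

\bibitem{Browder1967}
Browder, F. E. (1967). Convergence of approximants to fixed points of nonexpansive
nonlinear mappings in Banach spaces. Archive for Rational Mechanics and Analysis, 24,
82--90.

\bibitem{Cheval2022}
Cheval, H., Kohlenbach, U., and Leu\c{s}tean, L. (2022). On modified Halpern and
Tikhonov-Mann iterations. arXiv:2203.11003.

\bibitem{Diakonikolas2020}
Diakonikolas, J. (2020). Halpern iteration for near-optimal and parameter-free
monotone inclusion and strong solutions to variational inequalities. arXiv:2002.08872.

\bibitem{Dinis2021}
Dinis, B., and Pinto, P. (2021). Strong convergence for the alternating Halpern-Mann
iteration in CAT(0) spaces. arXiv:2112.14525.

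\bibitem{Dixit2021}
Dixit, A., Sahu, D. R., Gautam, P., and Som, T. (2021). Tikhonov regularized iterative
methods for nonlinear problems. arXiv:2107.04373.

\bibitem{Halpern1967}
Halpern, B. (1967). Fixed points of nonexpanding maps. Bulletin of the American
Mathematical Society, 73, 957--961.

\bibitem{Kornlein2013}
K\"ornlein, D. (2013). Quantitative results for Halpern iterations of nonexpansive
mappings. arXiv:1310.6874.

\bibitem{Lions1979}
Lions, P. L., and Mercier, B. (1979). Splitting algorithms for the sum of two
nonlinear operators. SIAM Journal on Numerical Analysis, 16(6), 964--979.

\bibitem{Mann1953}
Mann, W. R. (1953). Mean value methods in iteration. Proceedings of the American
Mathematical Society, 4(3), 506--510.

\bibitem{Sahu2011}
Sahu, D. R. (2011). Applications of the S-iteration process to constrained
minimization problems and split feasibility problems. Fixed Point Theory, 12(1),
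187--204.

\bibitem{Shioji1997}
Shioji, N., and Takahashi, W. (1997). Strong convergence of approximated sequences for
nonexpansive mappings in Banach spaces. Proceedings of the American Mathematical
Society, 125, 3641--3645.

\bibitem{Wittmann1992}
Wittmann, R. (1992). Approximation of fixed points of nonexpansive mappings. Archiv
der Mathematik, 58, 486--491.

\bibitem{Xu2002}
Xu, H. K. (2002). Iterative algorithms for nonlinear operators. Journal of the London
Mathematical Society, 66(1), 240--256.

\end{thebibliography}

\end{document}
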